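# The Noise Threshold for Aligned Gaussian Processes on Finite Spaces of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process on labeled graphs can be applied to unlabeled graphs in two ways. One can average it over vertex permutations, which is computationally hard in general, or renumber each input in a preprocessing step. We determine how much noise the second approach can tolerate. Take a uniformly random graph on $n$ vertices and a copy in which each vertex pair is flipped with probability $\varepsilon$. Shuffle the two graphs and renumber each separately. We show that the threshold is

$$\varepsilon\asymp\frac{\log\log\log n}{\log n\,\log\log n}.$$

Well below it, a polynomial-time canonical labeling gives almost every vertex the same number in both graphs. Well above it, every preprocessing rule fails on almost every vertex, whatever its running time. Every isotropic prior then gives the noisy copy asymptotically the same expected correlation as an independent graph. Averaged priors, in contrast, can tolerate any vanishing noise level.

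## 1 Introduction

Gaussian processes share information between inputs through their covariance. A prior on graphs should therefore recognize that a slightly perturbed graph resembles the original, even when their vertices are listed in different orders.

Borovitskiy et al. (2023) describe the isotropic priors on labeled graphs and consider two ways of handling vertex order. The first is to *project* the prior by averaging over permutations. They prove that, for strictly positive definite kernels, evaluating the result is at least as hard as graph isomorphism. The second is to *align* each input by renumbering its vertices. In their experiments, a simple alignment already recovers much of the benefit of projection.

This raises the question of whether a better alignment could make projection unnecessary. We answer it for random graphs by finding, up to a constant factor, the largest noise level that any alignment can withstand.

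### 1.1 Gaussian Processes on Graph Spaces

Put $d=\binom n2$ and identify simple undirected graphs on $[n]$ with $\mathcal V=\{\pm1\}^d$, where $-1$ marks an edge. The *overlap* of two graphs is $\langle x,y\rangle=d^{-1}\sum_e x_ey_e$, so their Hamming distance is $d(1-\langle x,y\rangle)/2$.

For a set $F$ of vertex pairs, let $V(F)$ be the set of their endpoints, and let $w_F(x)=\prod_{e\in F}x_e$ be the Walsh function. Every $f:\mathcal V\to\mathbb R$ has an orthonormal expansion $f=\sum_F\hat f(F)w_F$ under the uniform distribution.

By Borovitskiy et al. (2023), the isotropic kernels of unit variance are exactly

$$k(x,y)=\sum_{j=0}^d a_j\binom dj^{-1}\sum_{|F|=j}w_F(x)w_F(y),\qquad a_j\ge0,\quad\sum_ja_j=1.\tag{1}$$

They include the Matérn kernels and the heat kernels $e^{-\beta(1-\langle x,y\rangle)}$, $\beta>0$. The *projected* kernel $k_{/\mathrm S_n}(x,y)$ is the average of $k(\sigma x,\sigma'y)$ over $\sigma,\sigma'\in\mathrm S_n$.

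### 1.2 Alignments and Noisy Copies

**Definition.** An *alignment* assigns a permutation $\lambda_x\in\mathrm S_n$ to each graph $x$ and outputs $c(x)=\lambda_x x$. It is *canonical* if isomorphic graphs have the same output.

Let $x$ be uniform on $\mathcal V$. Obtain $y$ by flipping each coordinate independently with probability $\varepsilon\le1/2$, and put $\rho=1-2\varepsilon$. The graphs arrive shuffled by independent uniform permutations $\pi,\pi'$, so the prior receives

$$x^c=c(\pi x),\qquad y^c=c(\pi'y).$$

The *agreement* is the fraction of vertices that end up in the same position:

$$\operatorname{agr}=\tfrac1n\,\bigl|\{v:\lambda_{\pi x}(\pi(v))=\lambda_{\pi'y}(\pi'(v))\}\bigr|.$$

Logarithms are natural, $n$ is sufficiently large, and $C$ denotes absolute constants that may change from line to line. We put

$$\ell=\frac{\log\log n}{\log\log\log n},\qquad\Lambda=\ell\log n.$$

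We often use that $\ell^\ell=(\log n)^{1+o(1)}$ and $(\log n)^{O(\ell)}=n^{o(1)}$.

### 1.3 Previous Work and Contribution

Babai et al. (1980) label almost every graph canonically, using its vertices of highest degree. Dai et al. (2019) adapt this method to noisy copies, but their procedure compares the two graphs with each other. So do other graph matching algorithms, including that of Mao et al. (2023), which tolerates constant noise. An alignment must process each graph on its own. This is what guarantees that $k(c(\cdot),c(\cdot))$ is positive semidefinite.

The closest impossibility result we know is due to Bogdanov and Mossel (2011), who study extracting common random bits from correlated strings. Their hypercontractive bound gives $\mathbb E\operatorname{agr}\le n^{-\varepsilon/(1-\varepsilon)}$, which rules out $\varepsilon\gg1/\log n$. They also show that this bound is essentially attained when no symmetry is imposed. In geometric learning, Dym et al. (2024) give topological obstructions to continuous canonicalization, and Sverdlov et al. (2026) study the effect of canonicalization on generalization.

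*Our contributions* are: (1) a proof that permutation symmetry lowers the tolerable noise by the unbounded factor $\ell$; (2) a polynomial-time alignment showing that this factor is optimal; and (3) a range of noise levels in which a projected prior succeeds and every aligned isotropic prior fails.

Several ingredients have earlier sources. The Gaussian behavior of connected signed subgraph counts is due to Janson (1994), and Lemma 6 is a quantitative form of it for growing patterns. Using graph symmetry to constrain a Fourier spectrum goes back to Bourgain and Kalai (1997). Our construction takes high-degree vertices from Babai et al. (1980), signed rooted counts from Mao et al. (2023), and random ball partitions from Charikar et al. (1998). Its last step uses min-wise hashing (Broder, 1997), in the spirit of memoryless task assignment (Berger et al., 2022).

## 2 Limits of Alignment

Isotropic kernels depend only on the overlap. We first relate it to the agreement.

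**Lemma 1.** With probability at least $1-1/n$, every alignment satisfies
$$\langle x^c,y^c\rangle=\rho\operatorname{agr}^2+O\bigl(\sqrt{\log n/n}\bigr).$$

*Proof.* If $\sigma$ fixes $\alpha n$ vertices, then $\mathbb E\langle x,\sigma y\rangle=\rho\alpha^2+O(1/n)$. Changing one of the independent pairs $(x_e,y_e)$ changes this overlap by at most $4/d$. By McDiarmid's inequality, a deviation of size $r$ has probability at most $2e^{-dr^2/8}$. Take $r=5\sqrt{\log n/n}$ and a union bound over $\sigma$. Then substitute $\sigma=(\lambda_{\pi x}\pi)^{-1}\lambda_{\pi'y}\pi'$. ∎

The position given to vertex $1$ divides the graph space into $n$ parts of equal mass, each symmetric in the other vertices. Our main technical result says that such a partition has almost no Fourier weight below level $\Lambda/200$.

**Theorem 2.** Let $L_1,\dots,L_n:\mathcal V\to[0,1]$ be invariant under the permutations fixing vertex $1$. Suppose $\sum_aL_a=1$ and $\mathbb EL_a=1/n$ for all $a$. Then
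$$\sum_{a=1}^n\ \sum_{|F|\le\Lambda/200}\hat L_a(F)^2\le n^{-1/11}.$$

*Proof.* See Appendix A. ∎

The intuition is as follows. A position carries about $\log n$ bits, and extracting them stably takes about $\log n$ independent statistics. Symmetric statistics are built from counts of connected patterns, and there are only $j^{O(j)}$ patterns with $j$ edges. Most of the patterns used must therefore have $\Omega(\ell)$ edges.

**Theorem 3.** For every alignment and every $\varepsilon\le1/2$,
$$\mathbb E\operatorname{agr}\le e^{-\varepsilon\Lambda/100}+n^{-1/11}.$$
In particular, if $\varepsilon\Lambda\to\infty$, then $\langle x^c,y^c\rangle\to0$ in probability.

*Proof.* Put $L_a(x)=\mathbb P_\pi\bigl(\lambda_{\pi x}(\pi(1))=a\bigr)$. These functions sum to one. Replacing $\pi$ by $\pi\sigma$ shows that they are invariant under every $\sigma$ fixing $1$. Since $\pi x$ is independent of $\pi$, we have $\mathbb EL_a=1/n$. By symmetry between vertices,
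$$\mathbb E\operatorname{agr}=\sum_a\mathbb E\,L_a(x)L_a(y)=\sum_a\sum_F\rho^{|F|}\hat L_a(F)^2.$$
Theorem 2 bounds the terms with $|F|\le\Lambda/200$. The others have $\rho^{|F|}\le e^{-\varepsilon\Lambda/100}$ and total Fourier weight at most $\sum_a\mathbb EL_a^2\le1$. The last claim follows from Lemma 1. ∎

The theorem also covers alignments that use a shared random seed, by conditioning on the seed.

## 3 An Optimal Alignment

Let $C_0$ be a sufficiently large absolute constant, and put
$$K=\lfloor\ell^{1/10}\rfloor,\qquad N=n-K,\qquad m=\lceil C_0\log n\rceil,\qquad p=\Bigl\lceil\frac{\log m}{\log K}\Bigr\rceil=(10+o(1))\ell.$$
Fix $m$ distinct words $\omega\in[K]^p$, and let $T=18^mn$, which is polynomial in $n$.

The random seed is drawn once and used for all inputs. It consists of $T$ independent uniform points $z_1,\dots,z_T$ in the ball of radius $3\sqrt m$ about the origin of $\mathbb R^m$, and $N$ independent uniform orderings of $[T]$. A graph $x$ is processed in four steps.

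1. **Hubs.** Let $h_1,\dots,h_K$ be the vertices of highest degree, in decreasing order of degree. Give them positions $N+1,\dots,n$, and let $R$ be the set of other vertices.

2. **Features.** With the convention $x_{uu}=0$, compute for each $v\in R$ the vector $s(v)\in\mathbb R^m$ with coordinates
$$s_\omega(v)=N^{-p/2}\sum_{v_1,\dots,v_p\in R}\ \prod_{i=1}^p x_{v_{i-1}v_i}\,x_{v_ih_{\omega_i}},\qquad v_0=v.\tag{2}$$

3. **Keys.** The key of $v$ is the least $i$ with $|z_i-s(v)|\le\sqrt m/6$.

4. **Positions.** For $a=1,\dots,N$, give position $a$ to the remaining vertex whose key comes first in the $a$-th ordering.

The procedure *fails* if there is a tie among the $K+1$ highest degrees, or if a key is missing or repeated. For a fixed seed, both failure and the output graph depend only on the isomorphism class of $x$. Using any fixed canonical form in case of failure thus gives a canonical alignment $c$.

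Each word in (2) takes $p$ matrix-vector products, so the four steps use polynomially many arithmetic operations.

**Theorem 4.** The procedure fails with probability $o(1)$. For every fixed $t>0$ and every $\varepsilon\le t/\Lambda$,
$$\mathbb E\langle x^c,y^c\rangle\ge e^{-C(t+t^{1/3})}-o(1),$$
where the expectation includes the seed. In particular, if $\varepsilon\Lambda\to0$, then the overlap and the agreement tend to $1$ in probability.

*Proof.* Features of different vertices lie at distance of order $\sqrt m$, while noise moves a typical feature vector by $O(\sqrt t)$. Steps 3 and 4 round such vectors stably. See Appendix B for the full proof. ∎

Together with Lemma 1, Theorems 3 and 4 show that the best expected overlap at $\varepsilon=t/\Lambda$ is $e^{-\Theta(t)}+o(1)$ for each fixed $t\ge1$.

## 4 Aligned and Projected Priors

Let $u$ be a uniform graph independent of $x$, and define $u^c$ in the same way as $y^c$. All kernels and alignments below may depend on $n$.

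**Corollary 5.**

(a) If $\varepsilon\Lambda\to0$, there are a canonical alignment and a heat kernel such that $k(x^c,y^c)\to1$ and $k(x^c,u^c)\to0$ in probability.

(b) If $\varepsilon\Lambda\to\infty$, then every alignment and every isotropic kernel of unit variance satisfy
$$\mathbb E\,k(x^c,y^c)-\mathbb E\,k(x^c,u^c)\to0.$$

(c) If $\varepsilon\to0$, there is an isotropic kernel whose projection satisfies
$$\mathbb E\,k_{/\mathrm S_n}(x,x)=1,\qquad\mathbb E\,k_{/\mathrm S_n}(x,y)\to1,\qquad\mathbb E\,k_{/\mathrm S_n}(x,u)^2\to0.$$

*Proof.* See Appendix C. ∎

## 5 Discussion and Conclusion

For $1/\Lambda\ll\varepsilon\ll1$, a projected prior can treat a graph and its noisy copy as nearly identical, while no aligned isotropic prior correlates them more, on average, than unrelated graphs. The obstruction is the need to number each graph before seeing the other, and additional computation does not remove it.

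The results concern uniformly random graphs without vertex types, and they are asymptotic. The parameter $K$ grows far too slowly for the construction to be practical as stated. Sparse graphs, the typed graphs that represent molecules, and the exact optimal overlap at $\varepsilon=t/\Lambda$ are left open.

## References

- L. Babai, P. Erdős, S. Selkow (1980). Random graph isomorphism. *SIAM J. Comput.* 9.
- A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein (2022). Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*.
- A. Bogdanov, E. Mossel (2011). On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory* 57.
- B. Bollobás (2001). *Random Graphs*, 2nd ed. Cambridge University Press.
- V. Borovitskiy, M. R. Karimi, V. R. Somnath, A. Krause (2023). Isotropic Gaussian processes on finite spaces of graphs. *AISTATS*. arXiv:2211.01689.
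- J. Bourgain, G. Kalai (1997). Influences of variables and threshold intervals under group symmetries. *Geom. Funct. Anal.* 7.
- A. Broder (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- O. E. Dai, D. Cullina, N. Kiyavash, M. Grossglauser (2019). Analysis of a canonical labeling algorithm for the alignment of correlated Erdős–Rényi graphs. *Proc. ACM Meas. Anal. Comput. Syst.* 3.
- N. Dym, H. Lawrence, J. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.
- S. Janson (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 111.
- C. Mao, Y. Wu, J. Xu, S. H. Yu (2023). Random graph matching at Otter's threshold via counting chandeliers. *STOC*.
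- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- Y. Sverdlov, B. Friedman, S. Hordan, N. Dym (2026). When and how to canonize: a generalization perspective. arXiv:2605.11008.
- V. Vatutin, V. Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27.

## Appendix A: Limits of Alignment

For functions, $\|\cdot\|$ is the $L^2$ norm. We use the following form of hypercontractivity.

**Result A** (O'Donnell, 2014, Theorem 10.21). Let $P$ be a polynomial of degree at most $j$ in independent signs, each of which takes both values with probability at least $\eta$. Then $\|P\|_q\le(q/\eta)^{j/2}\|P\|$ for $q\ge2$.

### A.1 Small and Large Pieces

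Put $D=\lfloor\Lambda/200\rfloor$ and $\tau=(\log n)/100$. Fix a vertex set $U$ with $|U|\le2\ell+1$. In this subsection, invariance and orbits refer to the permutations that fix $U$ pointwise.

An edge set $F$ is *$U$-admissible* if $|F|\le D$ and every vertex outside $U$ has degree at most $\tau$ in $F$. Let $\mathcal P_U$ be the space of invariant functions whose Fourier coefficients are supported on $U$-admissible sets.

The *pieces* of $F$ are the classes of the equivalence relation on its edges generated by sharing an endpoint outside $U$. In particular, an edge inside $U$ is a piece by itself. A piece is *small* if it has at most $\ell/4$ edges, and *large* otherwise. We need two counts.

* An admissible set has at most $4D/\ell\le(\log n)/50$ large pieces.
* The admissible sets with only small pieces form $M=n^{o(1)}$ orbits.

For the second count, every small piece can be moved into a fixed set of at most $3\ell$ vertices. So small pieces form at most $(9\ell^2)^{\ell/4}=(\log n)^{1/2+o(1)}$ orbits. The orbit of $F$ is determined by how many of its pieces lie in each of these orbits. Hence $M\le(D+1)^{(\log n)^{1/2+o(1)}}=n^{o(1)}$.

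Let $S\in\mathcal P_U$ be supported on sets with only small pieces, and let $Q\in\mathcal P_U$ be supported on sets with only large pieces. The empty set is allowed in both. Define
$$S\diamond Q=\sum_{V(F)\cap V(F')\subseteq U}\hat S(F)\hat Q(F')\,w_Fw_{F'}.$$
Every edge of $F'$ has an endpoint outside $U$. So $F$ and $F'$ are disjoint in each term, and $w_Fw_{F'}=w_{F\cup F'}$.

**Lemma 6.** If $\|S\|=\|Q\|=1$, then
$$\mathbb E[S^2Q^4]\le n^{1/20},\qquad\|SQ-S\diamond Q\|^2\le n^{-2/5}.$$

*Proof.* Let $r\in\{4,6\}$, and put $P_1=P_2=S$ and $P_3=\dots=P_r=Q$. Call two indices *alike* if both are at most $2$ or both are at least $3$.

In the Fourier expansion of $\mathbb E\prod_iP_i$, only the tuples $(F_1,\dots,F_r)$ that cover every edge an even number of times survive. We bound the sum of their weights $\prod_i|\hat P_i(F_i)|$.

*Structure of a tuple.* Take a tuple of nonzero weight. Let $J$ be the set of vertices outside $U$ that lie in at least three of the sets $V(F_i)$, and put $J_i=J\cap V(F_i)$.

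For each edge, split the indices covering it into pairs. Let $G_{ij}=G_{ji}$ be the set of edges for which $i$ is paired with $j$. Then $F_i$ is the disjoint union of the $G_{ij}$ over $j\ne i$. We view this as a coloring of $F_i$ by indices $j$. It has two properties.

(i) All edges at a vertex $v\in V(F_i)\setminus(U\cup J_i)$ have the same color. Indeed, $v$ lies in exactly one other set $V(F_j)$, and by parity $F_i$ and $F_j$ have the same edges at $v$.

(ii) A piece that avoids $J_i$ has a single color $j$, and $i$ and $j$ are alike. Indeed, by the argument for (i), such a piece is also a piece of $F_j$, and it cannot be both small and large.

Given $F_i$ and $J_i$, we count the colorings with these properties. By (i), the coloring of the pieces that meet $J_i$ is determined by the colors of the at most $\tau|J_i|$ edges at $J_i$. So there are at most $b_i5^{\tau|J_i|}$ colorings, where
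$$b_1=b_2=1,\qquad b_i=(r-3)^{(\log n)/50}\quad(i\ge3).$$

*Summation for fixed $J_1,\dots,J_r$.* Define $\phi_i\bigl((G_{ij})_{j\ne i}\bigr)=|\hat P_i(F)|$ if its arguments are the color classes of such a coloring of a set $F$ with $J_i\subseteq V(F)$. Set $\phi_i=0$ otherwise.

Each variable $G_{ij}$ occurs in exactly two of these functions. Applying the Cauchy–Schwarz inequality to one variable at a time bounds the total weight by
$$\sum_{(G_{ij})}\prod_i\phi_i\le\prod_i\Bigl(\sum\phi_i^2\Bigr)^{1/2}.$$

A uniform element of the orbit of an admissible set covers $J_i$ with probability at most $(2D/(n-|U|))^{|J_i|}$. Since $P_i$ is invariant and has norm one,
$$\sum\phi_i^2\le b_i\theta^{|J_i|},\qquad\theta=\frac{2D\,5^\tau}{n-|U|}\le n^{-0.98}.$$

*Summation over $J_1,\dots,J_r$.* Each vertex lies in none of these sets or in at least three. The total weight is therefore at most
$$\prod_ib_i^{1/2}\cdot(1+64\theta^{3/2})^n=\prod_ib_i^{1/2}\cdot\bigl(1+O(n^{-0.47})\bigr),\tag{3}$$
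where the leading $1$ accounts for $J=\varnothing$.

For $r=6$, we have $\prod_ib_i^{1/2}=9^{(\log n)/50}\le n^{0.044}$. This gives the first claim.

For $r=4$, all $b_i$ equal $1$. The expansion of $\|SQ-S\diamond Q\|^2$ contains only tuples in which $F_1$ and $F_3$ share a vertex outside $U$. If $J$ were empty, the piece of $F_1$ at that vertex would have color $3$, contradicting (ii). So the leading $1$ in (3) is absent, which gives the second claim. ∎

The next lemma shows that a single density controls where every function in $\mathcal P_U$ can concentrate. Let $\alpha$ range over the $M$ orbits counted above, and put
$$S_\alpha=|\alpha|^{-1/2}\sum_{F\in\alpha}w_F,\qquad W_U=\frac1M\sum_\alpha S_\alpha^2.$$
Then $W_U\ge0$ and $\mathbb EW_U=1$.

**Lemma 7.** If $0\le f\le1$ and $\mathbb E[fW_U]\le n^{-1/2}$, then $\mathbb E[fP^2]\le n^{-1/5}\|P\|^2$ for all $P\in\mathcal P_U$.

*Proof.* Group the Fourier terms of $P$ by the orbit $\alpha$ of the union of their small pieces. This gives an orthogonal decomposition $P=\sum_\alpha P_\alpha$.

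Let $F'$ be admissible with only large pieces, and choose $F\in\alpha$ with $V(F)\cap V(F')\subseteq U$. By invariance, $\hat P(F\cup F')$ depends only on $\alpha$ and the orbit of $F'$. Setting $\hat Q_\alpha(F')=|\alpha|^{1/2}\hat P(F\cup F')$ thus defines $Q_\alpha\in\mathcal P_U$ with $P_\alpha=S_\alpha\diamond Q_\alpha$.

For each $F'$, at most a fraction $4D^2/(n-|U|)\le1/2$ of the sets in $\alpha$ meet it outside $U$. Hence $\|Q_\alpha\|^2\le2\|P_\alpha\|^2$.

Since $\mathbb E[f^2S_\alpha^2]\le Mn^{-1/2}$, the Cauchy–Schwarz inequality and Lemma 6 give
$$\mathbb E[fS_\alpha^2Q_\alpha^2]\le\mathbb E[f^2S_\alpha^2]^{1/2}\,\mathbb E[S_\alpha^2Q_\alpha^4]^{1/2}\le n^{-9/40+o(1)}\|Q_\alpha\|^2.$$
By the second part of Lemma 6,
$$\mathbb E[fP_\alpha^2]\le2\,\mathbb E[fS_\alpha^2Q_\alpha^2]+2n^{-2/5}\|Q_\alpha\|^2\le n^{-9/40+o(1)}\|P_\alpha\|^2.$$
The claim follows from $P^2\le M\sum_\alpha P_\alpha^2$ and $9/40>1/5$. ∎

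### A.2 Vertices of High Degree and the Proof of Theorem 2

Lemma 7 requires all vertices of high degree to lie in a fixed set. We arrange this by differentiation. For an edge set $B$, put
$$\partial_Bf=\sum_{F\supseteq B}\hat f(F)\,w_{F\setminus B}.$$

**Lemma 8.** Let $L:\mathcal V\to[0,1]$ and $f(x)=\mathbb EL(x')$, where $x'$ is obtained by flipping each coordinate of $x$ independently with probability $1/D$. Then, pointwise,
$$\sum_{|B|\le\ell}(\partial_Bf)^2\le(2D)^{2\ell}f^{3/2}.$$

*Proof.* Put $\mu=1-2/D$, so that $\hat f(F)=\mu^{|F|}\hat L(F)$. Fix $x$, and take norms and expectations over $x'$.

The variables $\chi_e=(x'_e-\mu x_e)/\sqrt{1-\mu^2}$ are independent, with mean zero and variance one. Their products $\chi_B$ are orthonormal. Expanding $L$ gives
$$\mathbb E[L(x')\chi_B]=(1-\mu^2)^{|B|/2}\mu^{-|B|}\,\partial_Bf(x).$$
Let $H$ be the projection of $L$ onto the span of the $\chi_B$ with $|B|\le\ell$. Since $1-\mu^2\ge1/D$, the sum in the lemma is at most $D^\ell\|H\|^2$. By Hölder's inequality and Result A,
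$$\|H\|^2=\mathbb E[LH]\le\|L\|_{4/3}\|H\|_4\le f(x)^{3/4}(4D)^{\ell/2}\|H\|.$$
Thus $\|H\|^2\le(4D)^\ell f(x)^{3/2}$. ∎

**Proof of Theorem 2.** Let $f_a$ be obtained from $L_a$ as in Lemma 8. The functions $f_a$ again satisfy the hypotheses of the theorem.

Call $a$ *exceptional* if $\mathbb E[f_aW_U]>n^{-1/2}$ for some $U\ni1$ with $|U|\le2\ell+1$. By symmetry, this expectation depends only on $a$ and $|U|$. Its sum over $a$ equals $1$, so there are at most $(2\ell+1)\sqrt n$ exceptional indices. Since $\|L_a\|^2\le1/n$, they contribute at most $n^{-1/2+o(1)}$ in total.

Now let $f=f_a$ with $a$ not exceptional. For $|B|\le\ell$, put $U_B=V(B)\cup\{1\}$. Let $P_B$ be the part of $\partial_Bf$ supported on $U_B$-admissible sets. Permutations fixing $U_B$ pointwise preserve both $f$ and $B$, so $P_B\in\mathcal P_{U_B}$. Put
$$\Xi=\Bigl(\sum_{|B|\le\ell}P_B^2\Bigr)^{1/2},\qquad Z=\mathbb E\,\Xi^2.$$

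A set $F$ with $|F|\le D$ has at most $2D/\tau\le\ell$ vertices of degree above $\tau$. Choosing one edge at each of them gives $B\subseteq F$ such that $|B|\le\ell$ and $F\setminus B$ is $U_B$-admissible. Then $\hat P_B(F\setminus B)=\hat f(F)$. Therefore
$$\sum_{|F|\le D}\hat f(F)^2\le Z.$$

Lemma 7 gives $\mathbb E[f\,\Xi^2]\le n^{-1/5}Z$. Using the Cauchy–Schwarz inequality over $B$, then Lemma 8, then Hölder's inequality, we obtain
$$\begin{aligned}
Z=\mathbb E\sum_{|B|\le\ell}P_B\,\partial_Bf&\le(2D)^\ell\,\mathbb E[f^{3/4}\Xi]\\
&\le n^{o(1)}(\mathbb Ef)^{1/2}\,\mathbb E[f\,\Xi^2]^{1/4}\,\mathbb E[\Xi^2]^{1/4}\\
&\le n^{-1/2-1/20+o(1)}Z^{1/2}.
\end{aligned}$$
Hence $Z\le n^{-11/10+o(1)}$.

For $|F|\le D$ we have $\hat L_a(F)^2\le(1-2/D)^{-2D}\hat f(F)^2\le C\hat f(F)^2$. Summing over all $a$ gives a total of $n^{-1/10+o(1)}\le n^{-1/11}$. ∎

## Appendix B: An Optimal Alignment

For a canonical alignment with coordinate functions $c_e$,
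$$\mathbb E\langle x^c,y^c\rangle=d^{-1}\sum_e\sum_F\rho^{|F|}\hat c_e(F)^2.$$
This is nonincreasing in $\varepsilon$, so we may assume $\varepsilon=t/\Lambda$ with $t$ fixed. The four steps commute with renaming vertices, so we may ignore the shuffles. "With high probability" means with probability $1-o(1)$.

We use special cases of two published results.

**Result B** (Bollobás, 2001, Theorem 3.15). Suppose $K\to\infty$ and $K=o((n/\log n)^{1/4})$. With high probability, consecutive values among the $K+1$ highest degrees of a uniform graph differ by at least $K^{-3}\sqrt{n/\log n}$.

**Result C** (Rudelson and Vershynin, 2013, Theorem 2.1 and Corollary 2.4). Let $G$ be a fixed matrix, $b$ a fixed vector, and $\xi$ a vector of independent uniform signs. Each of the events
$$|G\xi|>\tfrac32\|G\|_{\mathrm{HS}},\qquad|G\xi-b|<\tfrac12\|G\|_{\mathrm{HS}}$$
has probability at most $2\exp\bigl(-\|G\|_{\mathrm{HS}}^2/(C\|G\|_{\mathrm{op}}^2)\bigr)$.

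### B.1 Hubs and Features

**Lemma 9.** With high probability, $x$ and $y$ have the same ordered hubs.

*Proof.* With high probability, all degrees of $x$ are $n/2+O(\sqrt{n\log n})$. Given such an $x$, the change in the degree of a vertex has variance at most $\varepsilon n$ and mean $O(\varepsilon\sqrt{n\log n})=o(\sqrt{\varepsilon n})$.

Put $\gamma=K\sqrt{\varepsilon n}$. By Chebyshev's inequality, with probability $1-O(1/K)$ no hub of $x$ changes its degree by more than $\gamma$. The pair $(x,y)$ is exchangeable, so the same holds with high probability for the hubs $h'_1,\dots,h'_K$ of $y$. Since $K^4\sqrt{t/\ell}\to0$, the gaps in Result B exceed $2\gamma$.

Suppose $h'_i=h_i$ for all $i<j$. Then
$$\deg_xh'_j\ge\deg_yh'_j-\gamma\ge\deg_yh_j-\gamma\ge\deg_xh_j-2\gamma,$$
which forces $h'_j=h_j$. The claim follows by induction. ∎

**Lemma 10.** With high probability, the following statements hold.

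(a) In both graphs, $|s(v)|\le2\sqrt m$ and $|s(v)-s(u)|>\sqrt m/3$ for all distinct vertices $u,v\in R$.

(b) $N^{-1}\sum_{v\in R}|s(v;x)-s(v;y)|^2\le Ct$.

*Proof.* We first fix the tuple $h$ independently of the graphs. The estimates will be strong enough for a union bound over all tuples.

The sum (2) runs over walks from $v$. Let $\tilde s(v)$ be its restriction to *paths*, meaning walks without repeated vertices. For $u\ne v$, let $\tilde s^{\,v}(u)$ be the restriction of $\tilde s(u)$ to paths that avoid $v$. Separating the first step of a path gives
$$\tilde s(v)=G_v\xi_v,\qquad\xi_v=(x_{vu})_{u\in R\setminus\{v\}},$$
with an $m\times(N-1)$ matrix $G_v$. Both $G_v$ and $\tilde s^{\,v}(u)$ depend only on the graph $x-v$.

*Step 1: second moments.* We claim that each of the following has $L^2$ norm at most $n^{-1/2+o(1)}$:

1. $s_\omega(v)-\tilde s_\omega(v)$;
2. $\tilde s_\omega(u)-\tilde s_\omega^{\,v}(u)$;
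3. any entry of $G_vG_v^\top-I$;
4. $N^{-1}\sum_u\tilde s_\omega(u)^2-1$ and $N^{-1}\sum_u\tilde s_\omega(u;x)\tilde s_\omega(u;y)-\rho^{2p}$.

For item 1, the squared norm is $N^{-p}$ times the number of pairs of walks from $v$, neither a path, whose monomials together cover every edge an even number of times. The two walks form a connected graph in $R$ with at most $p$ edges.

Suppose this graph has $p+1$ vertices. Then it is a tree, and each of its edges is traversed exactly twice in total. The first walk is not a path, so it contains consecutive vertices $a,b,a$. These use both traversals of the bridge $ab$, so $b$ is visited only once. The edge from $b$ to its hub is then covered once, a contradiction. Hence there are at most $p-1$ vertices besides $v$, and the squared norm is at most $p^{2p}/N$.

For a fixed starting vertex, different pairs of a word and a path give different Walsh functions. So the squared norm in item 2 is at most $p/N$, and the quantities in items 3 and 4 have mean $O(p^2/N)$.

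It remains to bound the variances in items 3 and 4. Up to an additive constant, each quantity has the form $N^{-1}\sum_uY_u$. Here $Y_u$ is $N^{-p'}$ times a sum of monomials indexed by pairs of $p'$-step paths from $u$, with $p'=p-1$ in item 3 and $p'=p$ in item 4. The Cauchy–Schwarz inequality and Result A give $\mathbb EY_u^2\le n^{o(1)}$.

For $u\ne u'$, expand $\operatorname{Cov}(Y_u,Y_{u'})$ over quadruples of paths. A term can be nonzero only if two conditions hold: every edge is covered an even number of times, and some monomial from $u$ shares an edge with some monomial from $u'$. By the first condition, every visited vertex other than $u,u'$ lies on at least two paths. So there are at most $2p'$ such vertices.

Suppose there are exactly $2p'$. Then each lies on exactly two paths, and no path visits $u$ or $u'$ after its start. By the second condition, some vertex lies on a path from $u$ and on a path from $u'$. The two monomials have the same edges at this vertex, so its predecessor on the first path also lies on the second. Continuing backwards puts $u$ on the second path, a contradiction.

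Thus at most $N^{2p'-1}(2p'+1)^{4p'}$ quadruples contribute, each at most $N^{-2p'}$ in absolute value. So $|\operatorname{Cov}(Y_u,Y_{u'})|\le n^{-1+o(1)}$, which proves the claim.

*Step 2: uniformity in the hubs.* Each quantity in Step 1, for either graph, is a polynomial of degree at most $8p$ in the independent signs $x_e$ and $x_ey_e$. Apply Result A with $q=12K$ and $\eta=\varepsilon$. The loss is $(12K/\varepsilon)^{4p}=n^{o(1)}$. By Markov's inequality, each quantity exceeds $n^{-1/4}$ in absolute value with probability at most $n^{-2K}$.

There are $O(m^2n^{K+2})$ quantities, counting all choices of $h$. With high probability, all are at most $n^{-1/4}$ in absolute value. On this event and that of Lemma 9, items 1 and 4 give
$$N^{-1}\sum_v|s(v;x)-s(v;y)|^2\le2m(1-\rho^{2p})+o(1)\le8mp\varepsilon+o(1)\le Ct.$$
This is (b).

*Step 3: separation.* For each $v\in[n]$, form $G_v$ and the vectors $\tilde s^{\,v}(u)$ using the hubs of $x-v$, with ties broken by vertex number. Condition on $x-v$. Then $\xi_v$ is a vector of independent uniform signs.

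Whenever the bound on item 3 holds, we have $\|G_v\|_{\mathrm{op}}=1+o(1)$ and $\|G_v\|_{\mathrm{HS}}=(1+o(1))\sqrt m$. For large $C_0$, each event in Result C with $b=\tilde s^{\,v}(u)$ then has conditional probability at most $n^{-3}$. So with high probability none of these events occurs for any $u,v$.

By Result B, with high probability the hubs of $x-v$ equal those of $x$ for all $v\in R$. The bounds on items 1 and 2 now give (a) for $x$. The same argument applies to $y$. ∎

### B.2 Rounding and the Proof of Theorem 4

For $q\in[0,1]$, define
$$\Psi(q)=\int_0^1\Bigl(\frac{r-(1-q)}{r+(1-q)}\Bigr)_+dr.$$
The integrand is nondecreasing and convex in $q$, hence so is $\Psi$. Its denominator is at most $2$, and one minus the integrand is at most $\min\{1,2(1-q)/r\}\le(2(1-q)/r)^{2/3}$. Therefore
$$\Psi(q)\ge\max\bigl\{q^2/4,\ 1-5(1-q)^{2/3}\bigr\}.\tag{4}$$

**Lemma 11.** Suppose the two graphs have the same hubs, the keys within each graph exist and are distinct, and $qN$ vertices have the same key in both. Then Step 4 gives at least $\Psi(q)N$ vertices the same position, in expectation over the orderings.

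*Proof.* Run Step 4 on both graphs. When $j$ vertices remain in each run, let $I_j$ be the set of vertices that remain in both and have the same key in both. The two runs together have at most $2j-|I_j|$ distinct remaining keys.

Consider the first of these keys in the next ordering. If it belongs to a vertex of $I_j$, both runs choose that vertex. Otherwise, at least one run chooses a vertex outside $I_j$. In either case $|I_{j-1}|\ge|I_j|-1$.

Thus $|I_j|\ge j-b$, where $b=(1-q)N$. The runs therefore choose the same vertex with probability at least $\bigl((j-b)/(j+b)\bigr)_+$. This is nondecreasing in $j$, so its sum over $j=1,\dots,N$ is at least $N\Psi(q)$. ∎

**Proof of Theorem 4.** Condition on graphs satisfying the conclusions of Result B and Lemmas 9 and 10. The balls of radius $\sqrt m/6$ around the feature vectors lie inside the sampling ball, and within each graph they are disjoint. So keys are distinct. A given key is missing with probability $(1-18^{-m})^T\le e^{-n}$. This proves that failure has probability $o(1)$.

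Put $\delta_v=|s(v;x)-s(v;y)|$, and let $\varphi_v$ be the fraction of the volume of one ball of $v$ that lies in the other. The two keys of $v$ coincide if the first sample point in the union of the balls lies in their intersection. Up to an error of $e^{-n}$, this has probability
$$\frac{\varphi_v}{2-\varphi_v}\ge\varphi_v^2.$$

The intersection consists of two caps. So $\varphi_v=\mathbb P(|\zeta_1|\ge\delta_v/2)$, where $\zeta$ is uniform in the centered ball of radius $\sqrt m/6$. As $m\to\infty$, the distribution function of $6\zeta_1$ converges uniformly to the standard normal one. Hence
$$\varphi_v^2\ge e^{-C(\delta_v+\delta_v^2)}-o(1).$$

By Jensen's inequality and Lemma 10(b), the fraction $q$ of vertices that keep their key satisfies
$$\mathbb Eq\ge e^{-C(\sqrt t+t)}-o(1).$$
Lemma 11 and the convexity of $\Psi$ give
$$\mathbb E\operatorname{agr}\ge\Psi\bigl(e^{-C(\sqrt t+t)}\bigr)-o(1)\ge e^{-C(t+t^{1/3})}-o(1).$$
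The last step uses the second bound in (4) for $t$ below a small absolute constant, and the first bound otherwise.

Finally, Lemma 1 gives $\mathbb E\langle x^c,y^c\rangle\ge\rho(\mathbb E\operatorname{agr})^2-o(1)$, which proves the stated bound. If $\varepsilon\Lambda\to0$, the bound holds for every fixed $t>0$. So the overlap tends to $1$, and by Lemma 1 so does the agreement. ∎

## Appendix C: Aligned and Projected Priors

**Proof of Corollary 5.** The independent graph $u$ is the noisy copy with $\varepsilon=1/2$. By Lemma 1, $\langle x^c,u^c\rangle\to0$ in probability for every alignment.

(a) By Theorem 4, some value of the seed gives $\delta:=\mathbb E[1-\langle x^c,y^c\rangle]\to0$. Take the heat kernel with $\beta\to\infty$ and $\beta\delta\to0$.

(b) It suffices to prove $\mathbb E\,k(x^c,y^c)=a_0+o(1)$, with $a_0$ as in (1), since this also applies to $\varepsilon=1/2$. By Theorem 3, we may assume $\langle x^c,y^c\rangle=o(1)$ outside an event of vanishing probability.

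Given the two graphs, the factor multiplying $a_j$ in (1) is $\mathbb E(-1)^H$. Here $H$ counts the disagreements between $x^c$ and $y^c$ in a uniform set of $j$ coordinates. Suppose $j'=\min(j,d-j)\ge1$.

For bounded $j'$, comparison with sampling with replacement gives
$$|\mathbb E(-1)^H|=|\langle x^c,y^c\rangle|^{j'}+o(1)=o(1).$$
For general $j'$, we use that a hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If their parameters are $p_i$, then
$$|\mathbb E(-1)^H|=\prod_i|1-2p_i|\le e^{-2\operatorname{Var}H},\qquad\operatorname{Var}H\ge(1/8-o(1))j'.$$
Together, these estimates show that the factor is $o(1)$ uniformly over $1\le j\le d-1$.

For $j=d$, the factor is $\prod_ex_ey_e$, which renumbering does not affect. Its mean is $\rho^d=o(1)$. Only the term $a_0$ remains.

(c) Let $g_j$ be the number of $\mathrm S_n$-orbits $\alpha$ of $j$-edge sets, and put $\psi_\alpha=|\alpha|^{-1/2}\sum_{F\in\alpha}w_F$. The isotropic kernel $g_j^{-1}\sum_{|F|=j}w_F(x)w_F(y)$ has projection
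$$k_{/\mathrm S_n}(x,y)=g_j^{-1}\sum_\alpha\psi_\alpha(x)\psi_\alpha(y).$$
The $\psi_\alpha$ are orthonormal and homogeneous of degree $j$. So the three expectations in the statement equal $1$, $\rho^j$ and $1/g_j$.

Disjoint unions of a star and a matching show that $g_j\ge j$ for $j\le n/2$. Taking $j\to\infty$ with $j\le n/2$ and $j\varepsilon\to0$ completes the proof. ∎
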